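# Exact storage capacity of 0/1 and digital perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutfreund and Stein predicted that a perceptron with discrete weights reaches its storage capacity where its replica symmetric entropy vanishes. Stojnic's *Discrete perceptrons* proved upper bounds that lie above this prediction. For 0/1 weights and zero margin the bound is 0.809, while the prediction is about 0.59. We prove the prediction for Gaussian patterns, for every margin $\kappa\ge0$, and for every equally spaced set of weights whose convex hull contains zero. This covers the 0/1, ternary and multi-level perceptrons of any depth. We also determine the exponential number of solutions at every density below the capacity. No numerical hypothesis is assumed and no computer verification is needed.

**Index Terms: Discrete perceptrons; storage capacity; zero-entropy formula.**

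## 1 Introduction

Gardner [12] used the replica method to compute how many random patterns a spherical perceptron can store. For nonnegative margins her answer is now a theorem [23]. With discrete weights the same calculation overestimates the capacity. Krauth and Mézard [16] proposed that, for $\pm1$ weights, one should locate the zero of the replica symmetric entropy instead. Gutfreund and Stein [14] extended this proposal to 0/1 weights and to weights with many levels.

Stojnic [24] proved that the overestimates are valid upper bounds for the $\pm1$ and 0/1 perceptrons. He also found the exact capacity of the continuous, box-constrained perceptron. The $\pm1$ perceptron at zero margin has since been settled with computer assistance [9, 15, 22]. To our knowledge, the zero-entropy prediction has not been proved for any other set of weights.

Theorem 2 below proves it for $\{0,1\}$, $\{0,1,\dots,L\}$ and $\{0,\pm1,\dots,\pm L\}$, for all $L$ and all $\kappa\ge0$. The upper bound is a hard-constraint version of a recent inequality of Camilli, Contucci, Gerace and Mingione [7]. Our contribution is the matching lower bound. It rests on a scalar inequality, Theorem 1, which plays the role of the numerical conditions in [9, 15] and holds for all depths and margins at once.

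Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 proves the scalar inequality, Section 5 derives the capacity from it, and Section 6 lists what remains open.

## 2 Perceptrons as feasibility problems

Let $H$ be an $m\times n$ matrix of independent standard normals, with $m/n\to\alpha>0$. Fix $\kappa\ge0$ and a finite set $\mathcal A\subset\mathbb R$ with at least two points. As in [24], storing the $m$ patterns amounts to solving
$$Hx/\sqrt n\ \ge\ \kappa\mathbf 1,\qquad x\in\mathcal A^n,\quad x\ne0.\tag{1}$$
Let $N$ be the number of solutions.

We call $\mathcal A$ *digital* if its points are equally spaced and $\min\mathcal A\le0\le\max\mathcal A$. After rescaling $\mathcal A$ and $\kappa$, we take the spacing to be 1.

Throughout, $Z$ and $Z'$ are independent standard normals with density $\varphi$ and upper tail $\bar\Phi$. The Euclidean norm is $|\cdot|$, and "whp" means with probability tending to one.

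## 3 Known results

### 3.1 Statistical mechanics

Let $Q_-$ and $Q_+$ be the least and greatest values of $x^2$ on $\mathcal A$. The replica symmetric functional is
$$\mathcal G=E\log\sum_{x\in\mathcal A}e^{\sqrt pZx-\lambda x^2/2}+\frac{\lambda Q}2-\frac{p(Q-q)}2+\alpha E\log\bar\Phi\Big(\frac{\kappa-\sqrt qZ}{\sqrt{Q-q}}\Big).$$
We specify its saddle value by
$$S_Q=\inf_{p\ge0,\ \lambda\in\mathbb R}\ \sup_{0\le q<Q}\mathcal G,\qquad S(\alpha,\kappa)=\sup_{Q\in[Q_-,Q_+],\ Q>0}S_Q.\tag{2}$$
The prediction of [14, 16] is that the capacity equals
$$\alpha_c(\kappa)=\sup\{\alpha:S(\alpha,\kappa)>0\}.$$
At $\kappa=0$ those papers report the values 0.83 for $\{\pm1\}$ and 0.59 for $\{0,1\}$.

### 3.2 Rigorous results: $\pm1$ perceptron

At $\kappa=0$, Ding and Sun [9] proved the predicted lower bound and Huang [15] the upper bound, each under a numerical condition. Shmalo [22] verified both conditions in interval arithmetic. Huang also treats other margins, under conditions that depend on $\kappa$. The entropy formula at small densities is proved in [6]. An infinite-dimensional formula for the positive-temperature free energy is given in [19]. Its proof uses a concavity property of centered $\pm1$ spins.

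### 3.3 Rigorous results: other weights

For 0/1 weights, [24] gives an upper bound on the capacity that equals 0.809 at $\kappa=0$.

For bounded Lipschitz pattern potentials, the analogue of (2) bounds the free energy from above [7, Theorem 2.1 and Corollary 2.3]. The matching lower bound in [7] requires a log-concave density of weights, which excludes discrete sets. Altschuler, Ascoli and Perkins [1] count integer points under *symmetric* constraints, in a regime where the first moment gives the threshold.

## 4 The replica symmetric entropy

### 4.1 Gaussian tail estimates

Set
$$\mathcal E(a)=\frac{\varphi(a)}{\bar\Phi(a)},\qquad b(a)=\mathcal E'(a),\qquad k(a)=-2\log\bar\Phi(a)-\mathcal E(a)^2.$$
The function $b$ increases from 0 to 1, and $b'>0$ [21]. For $0<b<1$ put
$$J(b)=\frac{-\log(1-b)-b}{b^2}+\frac2{3\sqrt b}.$$
Both terms are convex. We have $J(0.5)>1.715$, $-0.04<J'(0.5)<0$ and $J'(0.55)>0$. Hence $J\ge1.71$, and $J$ increases on $[0.55,1)$.

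**Lemma 1.** *For every $a$ we have $k\ge b^2J(b)$. If $a$ is Gaussian with nonnegative mean, then $Ek\ge Eb$ and $2E[\mathcal E^2(1-b)]\ge Eb^2$.*

*Proof.* Let $v=1-b$ and $\delta=\mathcal E-a$. Then $b=\mathcal E\delta$, $\delta'=-v$, $k'=2\mathcal Ev$ and $b'=\mathcal E(\delta^2-v)$.

Use $b$ as the variable and let $y=dk/db$. Then $y/(y+2)=v/\delta^2$ and $d\log\delta^2/db=-y/b$, so
$$\frac{dy}{db}=\frac{y(y+2)}2\Big(\frac yb-\frac1v\Big).\tag{3}$$
Substitute $y_0=b/v+\sqrt b$ for $y$ and write $t=\sqrt b$. The left side of (3) minus the right side equals $tP(t)/(2v^2)$, where
$$P(t)=t^{-2}-5+2t+4t^2-t^4.$$
This function is convex on $(0,1]$, with $P(0.68)>0.15$ and $-0.2<P'(0.68)<0$. So $P>0$.

Consequently, if $y\le y_0$ at some point, then $y<y_0$ for all larger $b$. But the expansion $\mathcal E=a+a^{-1}-2a^{-3}+10a^{-5}+O(a^{-7})$ gives $y=a^2+7+o(1)$ and $y_0=a^2+6+o(1)$ as $a\to\infty$. Thus $y>y_0$ everywhere. Integrating from $b=0$ proves the first claim.

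For a Gaussian with nonnegative mean, $E\chi(a)\ge0$ whenever $\chi(a)\ge0$ and $\chi(a)+\chi(-a)\ge0$ for all $a\ge0$. We apply this twice.

First take $\chi=b(1.7b-1)\le k-b$. It is at least $-0.148$ everywhere. Since $b(0.4)>0.714$, $b(0)=2/\pi$ and $b(-0.4)>0.54$, it exceeds $0.152$ for $a\ge0.4$, exceeds $0.052$ for $a\ge0$, and exceeds $-0.045$ for $a\ge-0.4$.

Next take $\chi=2\mathcal E^2v-b^2=b^2(y-2)/(y+2)$. By (3), $y$ increases, so $\chi(a)\ge\chi(0)=4/\pi-12/\pi^2>0.057$ for $a\ge0$. Also $y>y_0\ge4b/(1-b+\sqrt b)>3b$. Wherever $\chi<0$ we therefore have $b<2/3$ and
$$-\chi\le b(2-3b)\cdot\frac b{2+3b}\le\frac13\cdot\frac16<0.057.\qquad\square$$

### 4.2 The saddle point

Let $\nu_{\theta,u}(x)\propto e^{\theta x-ux^2/2}$ be a probability measure on $\mathcal A$. We write Ent for entropy. From now on $\chi=Q-q$.

**Lemma 2.** *The function $S(\cdot,\kappa)$ is positive below $\alpha_c$, zero at $\alpha_c$, and negative above it. Moreover, $S$ is jointly continuous wherever it is positive.*

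*If $S>0$, there are $q,\chi,p,\lambda>0$ with the following property. For $\nu=\nu_{\sqrt pZ,\lambda}$ and $a=(\kappa-\sqrt qZ)/\sqrt\chi$,*
$$q=E(\operatorname{mean}\nu)^2,\quad \chi=E\operatorname{Var}\nu,\quad p=\frac\alpha\chi E\mathcal E(a)^2,\quad\lambda=\frac\alpha\chi Eb(a),\tag{4}$$
*and $S=E\operatorname{Ent}\nu-\frac\alpha2Ek(a)$.*

*Proof.* Put $t=\sqrt p$. Then $S_Q=\inf_t[C(Q,t)+R(Q,t)]$, where $C$ is the infimum over $\lambda$ of the first two terms of $\mathcal G$, and $R$ is the supremum over $q$ of the last two. Let
$$w(Q)=\inf_\lambda\Big\{E\max_{x\in\mathcal A}(Zx-\lambda x^2/2)+\lambda Q/2\Big\},\qquad\Gamma(Q)=E(\kappa-\sqrt QZ)_+^2.$$

*Continuity.* Both $w$ and $C(\cdot,t)$ are finite infima of affine functions on $[Q_-,Q_+]$, so they are continuous there. Also $C$ is Lipschitz in $t$, and $0\le C-tw\le\log|\mathcal A|$.

Since $\log\bar\Phi(a)=-a_+^2/2-\log(1+a_+)+O(1)$, the last two terms of $\mathcal G$ equal
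$$-t\sqrt{\alpha\Gamma}-\tfrac12\big(t\sqrt\chi-\sqrt{\alpha\Gamma/\chi}\big)^2-\alpha E\log(1+a_+)+O(1).$$
Hence $R$ is continuous. As $t\to\infty$, the quantity $R+t\sqrt{\alpha\Gamma}$ tends to $-\infty$ and is $O(\log t)$, locally uniformly in the parameters. It follows that
$$S_Q>-\infty\iff w(Q)>\sqrt{\alpha\Gamma(Q)},\tag{5}$$
and that in this case the minimizing $t$ is locally bounded. Being also upper semicontinuous, $S_Q$ is a continuous function of $(Q,\alpha,\kappa)$ with values in $[-\infty,\infty)$.

By Jensen's inequality, the coefficient of $\alpha$ in $\mathcal G$ is at most $-\log2$. So $S$ decreases strictly in $\alpha$ while it is finite. Also $S_Q\le C(Q,0)-\alpha\log2$, which tends to $-\alpha\log 2$ as $Q\to0$. Taking $\chi=\min(Q,\sqrt\alpha/t)$ gives $R\ge-O(\sqrt\alpha)(1+t)$, so $S>0$ for small $\alpha$. This proves the first two assertions. It also shows that the supremum in (2) is attained when $S\ge0$.

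*The inner problem.* Fix $Q\in(Q_-,Q_+)$ with $S_Q$ finite. Gaussian integration by parts gives $2\partial_q\mathcal G=p-p(q)$, where
$$p(q)=\frac\alpha\chi E\mathcal E^2,\qquad p'(q)=\frac\alpha{\chi^2}E[b^2+2b\mathcal E^2]>0.$$
For $0<t^2\le p(0)$ the optimal $q$ is zero, and $\partial_t(C+R)=t(E\operatorname{Var}\nu-Q)<0$.

For $t^2>p(0)$ the optimal $q$ solves $p(q)=t^2$, and $\partial_tR=-t\chi$. By Lemma 1,
$$(p(q)\chi^2)'=\alpha E[b^2-2\mathcal E^2(1-b)]\le0,$$
so $R$ is convex on this range. The first term of $\mathcal G$ is strictly convex in $(t,\lambda)$. The saddle point is therefore unique. It satisfies the first three equations in (4), and the envelope theorem gives
$$dS_Q/dQ=\tfrac12(\lambda-\alpha Eb/\chi).$$

*The outer problem.* Near a maximizer of $S_Q$, the parameter $t$ is bounded, and hence so is $1/\chi$. The second moment of $\nu$ has expectation $Q$. This forces $\lambda\to-\infty$ if $Q\to Q_+$, and $\lambda\to+\infty$ if $Q\to Q_-$. So the maximizer is interior, and the last equation in (4) holds there.

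If $Q_-=Q_+$, then $\lambda$ affects neither $\nu$ nor $\mathcal G$. We minimize over $t$ as above and define $\lambda$ by (4).

Finally, the first term of $\mathcal G$ equals $E\operatorname{Ent}\nu+p\chi-\lambda Q/2$, which gives the formula for $S$. $\square$

### 4.3 Two scalar processes

For the rest of Section 4, $\mathcal A$ is digital, $S>0$, and $q,\chi,p,\lambda$ are as in Lemma 2.

**One pattern.** Start a Brownian motion at $\omega\sim N(0,q)$ and run it for time $\chi$. Given $\omega$, condition it to end in $[\kappa,\infty)$. Let $Y_\tau$ be its position when time $\tau\in(0,\chi]$ remains, and put $a_\tau=(\kappa-Y_\tau)/\sqrt\tau$. Define
$$u=\frac\alpha\tau Eb(a_\tau),\qquad M=\frac\alpha\tau Eb(a_\tau)^2,\qquad K=\frac\alpha\tau Ek(a_\tau),\qquad s=u-\lambda.$$

The drift of $Y$ is $\gamma_\tau=\mathcal E(a_\tau)/\sqrt\tau$. By Itô's formula, $\gamma_\tau$ is a martingale with diffusion coefficient $-b/\tau$. Also $\gamma_\tau^2-b/\tau$ is a martingale, and $\log\bar\Phi(a_\tau)$ has drift $\gamma_\tau^2/2$. Hence
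$$\alpha E\gamma_\tau^2=p+s,\qquad \frac{du}{d\tau}=-\frac M\tau,\qquad\tau K=\int_0^\tau\big(u(\tau_1)-u(\tau)\big)\,d\tau_1.\tag{6}$$
So $u$ increases from $\lambda$ as $\tau$ decreases from $\chi$. We use $u$ as the variable, and then
$$\tau'=-\tau/M,\qquad(\tau K)'=-\tau,\qquad K'=K/M-1.\tag{7}$$
Lemma 1 gives $K(\lambda)\ge\lambda$ and $K\ge1.7M$. Therefore
$$K\ge\lambda+0.7s.\tag{8}$$

**One weight.** Draw $\theta_\lambda\sim N(0,p)$ and then $x^*\sim\nu_{\theta_\lambda,\lambda}$. Set $\theta_u=\theta_\lambda+sx^*+B_s$, where $B$ is an independent Brownian motion. The posterior law of $x^*$ at time $u$ is $\nu_{\theta_u,u}$. Write $V$ for its variance, and put
$$\mathcal H(u)=E\operatorname{Ent}\nu_{\theta_u,u},\qquad D(u)=EV,\qquad D_2(u)=EV^2.$$
The standard identities for Gaussian channels [13] are
$$\mathcal H'=-D/2,\qquad D'=-D_2.\tag{9}$$

We have $D(\lambda)=\chi$. The function
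$$\mathcal P(u)=\mathcal H-\tau K/2$$
satisfies $\mathcal P(\lambda)=S$. Our goal is to show that $\mathcal P$ is maximal at $u=\lambda$.

### 4.4 Estimating $K$

Let $y$ range over the midpoints of consecutive points of $\mathcal A$. For $\nu=\nu_{\theta,u}$ with $u>0$, put
$$\ell_y=\theta-uy=\log\frac{\nu(y+\frac12)}{\nu(y-\frac12)},\qquad r=\min_y|\ell_y|.$$
Let $\psi(z)=e^{-z}/(1+e^{-z})^2$. With $\xi=2\pi^2/u$, Poisson summation gives
$$\bar V(u):=\sum_{j\in\mathbb Z}\psi(ju)=\frac1u\Big(1+2\sum_{j\ge1}\frac{j\xi}{\sinh j\xi}\Big).\tag{10}$$
Thus $\bar V\ge1/4$, the function $\bar V$ decreases, and $u\bar V$ increases.

**Lemma 3.** *The variance $V$ of $\nu_{\theta,u}$ satisfies $\psi(r)\le V\le\bar V(u)$.*

*Proof.* We recall why deleting an endpoint of a log-concave law cannot increase its variance. Let the law live on $\{0,1,\dots\}$ and have mass $\pi_0$ at 0. Let $X$ have this law conditioned to be positive, with mean $\mu$ and variance $V_1$.

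Hazard rates increase, so $\mu\le1/\pi_0$ and $E(X-j)_+\le\mu P(X>j)$. Summing over $j\ge0$ gives $V_1\le\mu^2-\mu\le(1-\pi_0)\mu^2$. The original variance $(1-\pi_0)V_1+\pi_0(1-\pi_0)\mu^2$ is therefore at least $V_1$.

Restricting $\nu$ to two adjacent points gives the lower bound. For the upper bound, extend $\nu$ to the whole lattice, shifted to be $\mathbb Z$. By the Jacobi triple product, the variance becomes $\sum_j\psi(\theta-u(j-\frac12))$. This is at most $\bar V(u)$, because $\psi$ has a positive Fourier transform. $\square$

**Lemma 4.** *If $M\bar V(u)\ge1$, then $K\ge6.7\,M\bar V(u)$.*

*Proof.* The function $\tilde J(z)=\inf_{b\ge z}J(b)$ is convex and nondecreasing. Put $z_0=1/(u\bar V)$. Lemma 1, Jensen's inequality and Cauchy–Schwarz give
$$K/M\ge\tilde J(Eb^3/Eb^2)\ge\tilde J(Eb^2/Eb)=\tilde J(M/u)\ge\tilde J(z_0).$$
It remains to show $\tilde J(z_0)\ge6.7\bar V$. For $u\ge3.5$, monotonicity reduces this to the following endpoint evaluations.

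| range of $u$ | $z_0\ge$ | $\tilde J(z_0)\ge$ | $\bar V\le$ |
|---|---|---|---|
| $[6,\infty)$ | 0 | 1.71 | 0.2550 |
| $[5,6]$ | 0.653 | 1.775 | 0.2634 |
| $[4,5]$ | 0.759 | 1.917 | 0.2861 |
| $[3.5,4]$ | 0.874 | 2.28 | 0.3088 |

For $u\le3.5$ we have $\xi\ge5.6$ and $z_0\ge0.925$, and (10) gives $1-z_0\le4.1\xi e^{-\xi}$. Hence
$$\frac{J(z_0)}{\bar V}=uz_0J(z_0)\ge u\Big(\log\frac1{1-z_0}-0.36\Big)\ge2\pi^2\Big(1-\frac{\log(4.1\xi)+0.36}\xi\Big)>7.\qquad\square$$

### 4.5 Estimating $\mathcal H$

The ratio of entropy to variance is unbounded when $\nu$ is close to a point mass. We control such measures through the weights
$$\beta_y=\sqrt{\nu(y-\tfrac12)\nu(y+\tfrac12)},\qquad\beta=\sum_y\beta_y,$$
whose evolution in $u$ is explicit.

**Lemma 5.** *If $\sigma^2\ge\max(\lambda^2/4+4,\ 21.5)+s$, then at time $u$*
$$E\sum_y\beta_y(\ell_y^2-\sigma^2)\le0.$$

*Proof.* The geometric mean of the densities of $N(s(y\pm\frac12),s)$ is $e^{-s/8}$ times the density of $N(sy,s)$. By Bayes' rule, for any polynomial $F$,
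$$E[\beta_yF(\ell_y)]\big|_{u}=e^{-s/8}E[\beta_yF(\ell_y+\sqrt sZ')]\big|_{\lambda}.$$
So we may assume $s=0$ and $\theta\sim N(0,p)$.

Choose $y_0$ with $|\ell_{y_0}|=r$, and put $f_y=\beta_y/\beta_{y_0}=e^{-(\ell_y^2-r^2)/2\lambda}$. For $y\ne y_0$ let $g_y=|\ell_y|-\lambda/2\ge0$. One step from $y$ toward $y_0$ multiplies $f_y$ by $e^{g_y}$. So on each side of $y_0$, the sum $\sum f_y(e^{g_y}-1)$ telescopes to at most 1. Since $g^2\le0.65(e^g-1)$ for $g\ge0$,
$$\sum_{y\text{ on one side of }y_0}f_yg_y^2\le0.65.\tag{11}$$

*The middle range $\lambda y_{\min}\le\theta\le\lambda y_{\max}$.* Here $r\le\lambda/2$. If $g_y\ge\lambda/2$, then $\ell_y^2-\lambda^2/4=g_y^2+\lambda g_y\le3g_y^2$.

At most one $y\ne y_0$ has $g=g_y<\lambda/2$, and then $r=\lambda/2-g$. Its contribution to $\sum f_y(\ell_y^2-\lambda^2/4)$, together with that of $y_0$, is
$$(g^2-\lambda g)+e^{-g}(g^2+\lambda g)\le3g^2e^{-g}=3g_y^2f_y.$$
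By (11), $\sum\beta_y\ell_y^2\le(\lambda^2/4+4)\beta$ throughout this range.

*The end range $\theta=\lambda y_{\max}+r$, with $r>0$.* The $j$th midpoint from the end has $\ell_y=r+\lambda j$, so $\ell_y^2-r^2\le4g_y^2$. By (11), $\sum\beta_y\ell_y^2\le(r^2+2.6)\beta$.

Let $E_\pi$ denote expectation under the density $\pi(r)\propto\beta e^{-\theta^2/2p}$ on $r>0$. Comparison with a geometric law gives
$$(\log\beta)'\le y_{\max}-\operatorname{mean}\nu\le-\frac12+\frac1{e^r-1}.$$
Also $\theta\ge r-\lambda/2$, because $\max\mathcal A\ge0$. The identity $\int(r^2\pi)'=0$ now yields
$$0\le E_\pi[2r-r^2/2+0.65]-p^{-1}E_\pi[r^2(r-\lambda/2)].$$
So either $E_\pi r^3\le\frac\lambda2E_\pi r^2$ or $E_\pi r^2\le4E_\pi r+1.3$. By Jensen's inequality, $E_\pi r^2\le\max(\lambda^2/4,\ 18.6)$. The contribution of this range is therefore nonpositive.

The other end is treated in the same way, using $\min\mathcal A\le0$. $\square$

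**Lemma 6.** *Let $\sigma\ge6$ and $c=e^{-\sigma/2}/(6\sigma)$. Every $\nu=\nu_{\theta,u}$ with $u>0$ satisfies*
$$\frac{\operatorname{Ent}\nu}V+(\sigma-0.81)\min(1,4V)-\frac cV\sum_y\beta_y(\ell_y^2-\sigma^2)\ \le\ \sigma+2.3.\tag{12}$$

*Proof.* Let $\mu$ be the mean of $\nu$. The Gibbs inequality and Poisson summation give, for $t>0$,
$$\operatorname{Ent}\nu\le tV+\log\sum_xe^{-t(x-\mu)^2}\le tV+\log\sum_{j\in\mathbb Z}e^{-tj^2}.$$
The last logarithm is at most $2e^{-t}$ when $e^{-t}\le1/2$. Taking $t=2$ and $t=\log(2/V)$, we get
$$\operatorname{Ent}\nu\le2V+0.2401,\qquad\operatorname{Ent}\nu\le V(1+\log(2/V))\quad(V\le1).\tag{13}$$

Put $w_x=\sqrt{\nu(x)}$, extended by zero. Then $\beta=\sum_x(x-\mu)w_x(w_{x-1}-w_{x+1})$, so $\beta\le\sqrt{2V}$ by Cauchy–Schwarz. The sum in (12) is at least $\beta(r^2-\sigma^2)$. There are three cases.

*Case 1: $r=\sigma+t$ with $t\ge0$.* Each step away from the mode multiplies $\nu$ by at most $e^{-r}\le e^{-6}$. Let $\pi_1$ be the total mass of the neighbors of the mode. Then $V\le1.01\pi_1\le2.02e^{-r}$ and $\beta\ge e^{r/2}\pi_1\ge0.99e^{r/2}V$.

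By (13) and Lemma 3, the first term of (12) is at most $r+1.7$. The second is at most $0.11$. The third is at most $-0.33te^{t/2}$. Since $t-0.33te^{t/2}\le0.48$, the total is at most $\sigma+2.29$.

*Case 2: $r<\sigma$ and $V\ge1/20$.* Since $c\sigma^2\le e^{-3}$, the first and third terms total at most
$$2+0.2401/V+e^{-3}\sqrt{2/V}.$$
This function of $V$ is convex and decreasing. It is below $3.11$ at $V=1/4$ and below $7.12$ at $V=1/20$. At these two points, (12) allows $3.11$ and $0.8\sigma+2.462>7.2$. Convexity settles the interval between them, and monotonicity settles $V\ge1/4$.

*Case 3: $r<\sigma$ and $V<1/20$.* Lemma 3 gives $z:=\log(1/V)\le r+0.11$. Put $t=\sigma+0.11-z\ge\sigma-r$.

The first term is at most $\sigma+1.81-t$. The second equals $4e^{-z}(z+t-0.92)\le0.2t+0.42$. The third is at most $c\sqrt2e^{z/2}\cdot2\sigma t\le t/2$. The total is at most $\sigma+2.23$. $\square$

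These estimates combine into the following result.

**Theorem 1.** *Let $\mathcal A$ be digital, $\kappa\ge0$ and $S>0$. Then $M(\lambda)D_2(\lambda)<\chi$, and $\mathcal P(u)\le\mathcal P(\lambda)$ for every $\tau\in(0,\chi]$.*

*Proof.* We first show that at every $u$,
$$K\le2\mathcal H/D\quad\Longrightarrow\quad MD_2<D.\tag{14}$$
Suppose instead that $K\le2\mathcal H/D$ and $MD_2\ge D$. Lemma 3 gives $M\bar V\ge1$ and $\min(1,4V)\ge V/\bar V$. By Lemma 4,
$$\frac{E[V\min(1,4V)]}D\ge\frac{D_2}{D\bar V}\ge\frac1{M\bar V}\ge\frac{6.7}K.$$

Take $\sigma=\max(6,\ K/2+1)$. By (8) and convexity in $(\lambda,s)$,
$$\max(\lambda^2/4+4,\ 21.5)+s\le\max(K^2/4+4,\ 21.5+K/0.7)\le\sigma^2.$$
Multiply (12) by $V$, take expectations, and apply Lemma 5. This gives
$$\frac K2+\frac{6.7(\sigma-0.81)}K\le\sigma+2.3.$$
If $K\le10$, the left side is at least $\sqrt{2\cdot6.7\cdot5.19}>8.33$, while the right side is $8.3$. If $K\ge10$, the left side exceeds $K/2+3.35$, while the right side is $K/2+3.3$. Both are impossible, so (14) holds.

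Let $\Delta=K-2\mathcal H/D$. Since $S>0$, we have $\Delta(\lambda)<0$, and (14) gives the first claim. By (7) and (9),
$$\Delta'=\frac KM-\frac{2\mathcal H}D\cdot\frac{D_2}D.$$
By (14), $\Delta'>0$ at every zero of $\Delta$. So $\Delta$ has at most one zero $u_1$, and it is positive afterwards.

Before $u_1$ we have $(\log(D/\tau))'=1/M-D_2/D>0$. Hence $D\ge\tau$ and $\mathcal P'=(\tau-D)/2\le0$.

After $u_1$, the ratio $2\mathcal H/(\tau K)$ has logarithmic derivative $1/K-D/(2\mathcal H)<0$, and $\tau K$ also decreases. Therefore
$$\mathcal P=\frac{\tau K}2\Big(\frac{2\mathcal H}{\tau K}-1\Big)\le\max(\mathcal P(u_1),0)\le S.\qquad\square$$

## 5 Digital perceptrons

### 5.1 Probabilistic analysis

Both bounds on $N$ use one comparison inequality. Define
$$U_f(r)=E_Z\log E_{Z'}e^{f(\sqrt rZ+\sqrt{1-r}Z')},\qquad\Psi(f,p)=\sup_{0\le r\le1}\{U_f(r)-p(1-r)/2\}.$$
Let $x$ range over a finite set, with weights $\mu_x>0$ and unit vectors $v_x$ in a Euclidean space. Let $g_1,\dots,g_m,h$ be independent standard Gaussian vectors in that space.

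For identical $f_j$, the next lemma is the scalar bound of [7, Theorem 2.1]. We need the potentials to vary with $j$, so we include a proof.

**Lemma 7.** *Let each $f_j$ be bounded by $C$ and $C$-Lipschitz, and let $p_j\in[0,C]$. Then*
$$E\log\sum_x\mu_xe^{\sum_jf_j(g_j\cdot v_x)}\le E\log\sum_x\mu_xe^{(\sum_jp_j)^{1/2}h\cdot v_x}+\sum_j\Psi(f_j,p_j)+o(m),\tag{15}$$
*where the error term depends only on $C$ and $m$.*

*Proof.* Put $T_{\zeta,t}f(z)=\zeta^{-1}\log Ee^{\zeta f(z+\sqrt tZ)}$, and $T_{0,t}f(z)=Ef(z+\sqrt tZ)$. We use three standard facts from [20, Chapters 1–3]. Their proofs need only that configurations have unit norm.

(i) Add to a Hamiltonian the term $s_m\sum_{l\ge1}2^{-l}w_lX_l(x)$. Here the $w_l$ are independent and uniform on $[1,2]$, and the $X_l$ are independent centered Gaussian fields with covariance $(v_x\cdot v_{x'})^l$. Suppose $s_m\to\infty$ and the log-partition function has standard deviation $o(s_m^2)$, uniformly over $w_l\in[0,3]$. Then the errors in the Ghirlanda–Guerra identities tend to zero on average over $w$.

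(ii) A limiting overlap array that satisfies these identities is a limit in law of arrays of finite Ruelle cascades with overlaps in $[0,1]$.

(iii) Let $f$ be bounded and continuous, or linear, and let $g$ be a fresh Gaussian vector. Then $E\log\langle e^{f(g\cdot v_x)}\rangle$ is a continuous functional of the law of the overlap array. For a cascade with overlaps $q_0<\dots<q_l$ and $P(\text{overlap}\le q_i)=\zeta_i$, it equals
$$T_{0,q_0}T_{\zeta_0,q_1-q_0}\cdots T_{\zeta_{l-1},q_l-q_{l-1}}T_{1,1-q_l}f(0).\tag{16}$$

Let $\bar r$ be the mean overlap of the cascade. For $f(z)=\sqrt pz$, expression (16) equals $p(1-\bar r)/2$. For bounded Lipschitz $f$, it is at most $U_f(\bar r)$. This is a case of the ordering property in [7, 19], and it follows by repeated use of
$$T_{1,s}T_{0,t}\le T_{0,t}T_{1,s},\qquad T_{\zeta,t}\le T_{0,(1-\zeta)t}T_{1,\zeta t}.$$
The first inequality is Jensen's. For the second, differentiate $T_{0,(1-\zeta)s}T_{\zeta,t-s}T_{1,\zeta s}f$ in $s\in(0,t)$. The derivative is $\zeta(1-\zeta)/2$ times an average of tilted variances of $(T_{1,\zeta s}f)'$, so it is nonnegative.

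Now add the perturbation in (i) with $s_m=m^{3/8}$. It changes expected log-partition functions by $O(s_m^2)=o(m)$. Write the field on the right of (15) as $\sum_j\sqrt{p_j}\,h_j\cdot v_x$ with independent $h_j$. Replace its terms by $f_j(g_j\cdot v_x)$, one at a time. The $j$th replacement changes the expectation by $E_w\Delta_j$, where
$$\Delta_j=E\log\langle e^{f_j(g\cdot v_x)}\rangle_j-E\log\langle e^{\sqrt{p_j}\,g\cdot v_x}\rangle_j$$
and $\langle\cdot\rangle_j$ is the Gibbs average without the $j$th term. All these log-partition functions have variance $O(m)$, so (i) applies.

Suppose that $E_w\Delta_j>\Psi(f_j,p_j)+\varepsilon$ along some sequence of instances with $m\to\infty$. Since $\Delta_j$ is bounded, we can select $w$ so that the Ghirlanda–Guerra errors vanish and an excess of $\varepsilon/2$ remains. Pass to a subsequence along which $f_j\to f$ locally uniformly, $p_j\to p$, and the overlap array converges. By (ii), (iii) and the bound on (16), the limit of $\Delta_j$ is at most $\Psi(f,p)$. This is a contradiction. Summing over $j$ proves (15). $\square$

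Call $F$ a *wall* if $F(z)=c_0-c_1z$ for $z\ge c_2$ and $F(z)=-\infty$ otherwise, with $c_1\ge0$.

**Lemma 8.** *Let $F_j$ be walls and $p_j\ge0$, with all parameters in a fixed compact set. For every $\varepsilon>0$ there is $\eta>0$ such that whp, uniformly over all other data,*
$$\log\sum_x\mu_x\sup_{|e|\le\eta\sqrt m}\exp\sum_jF_j(g_j\cdot v_x+e_j)\le E\log\sum_x\mu_xe^{(\sum_jp_j)^{1/2}h\cdot v_x}+\sum_j\Psi(F_j,p_j)+\varepsilon m.$$

*Proof.* The bounded $l$-Lipschitz functions $F^l(z)=\max\{-l,\ \sup_y[F(y)-l|y-z|]\}$ decrease to $F$. By monotone convergence and compactness of $[0,1]$, we have $\Psi(F^l,p)\downarrow\Psi(F,p)$.

The limit is thus upper semicontinuous in the parameters. It is also lower semicontinuous, being a supremum over $r<1$ of continuous functions. By Dini's theorem the convergence is uniform.

Fix a large $l$ and apply Lemma 7 to the $F_j^l$. The vector $e$ changes the exponent by at most $l\eta m$, and the log-partition function has variance at most $l^2m$. $\square$

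We also need the derivatives of $U_F$ for a wall $F$. Let $\Lambda(y)=\log Ee^{F(y+\sqrt{1-r}Z)}$, which is concave. Gaussian integration by parts gives, with all functions evaluated at $\sqrt rZ$,
$$U_F'(r)=-\tfrac12E\Lambda'^2,\qquad U_F''(r)=-\tfrac12E[\Lambda''^2-2\Lambda'^2\Lambda'']\le0.\tag{17}$$
So if $p=-2U_F'(r)$, the supremum defining $\Psi(F,p)$ is attained at $r$.

### 5.2 Upper-bounding $N$

Here $\mathcal A$ may be any finite set. Fix $S'>S$.

Each nonzero $x$ solves (1) with probability at most $2^{-m}$. If $Q_0>0$ is small, a union bound shows that whp no solution has $|x|^2\le Q_0n$.

For each $Q\in[Q_-,Q_+]$ with $Q\ge Q_0$, choose $p,\lambda$ with $\sup_q\mathcal G<S'$. Apply Lemma 8 to the vectors with $\big||x|^2/n-Q\big|<\eta$. Take $\mu_x=1$, $v_x=x/|x|$, $p_j=pQ/\alpha$ and $F_j(z)=\log\mathbf 1\{z\ge\kappa/\sqrt Q\}$.

Up to $o(n)$, the sum of the $\Psi$ terms is $n$ times the supremum over $q$ of the last two terms of $\mathcal G$. In the field term, insert the factor $e^{\lambda(nQ-|x|^2)/2}$ and extend the sum to $\mathcal A^n$. This bounds it by $n$ times the first two terms of $\mathcal G$, up to $O(\eta n)$.

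For small $\eta$ the total is below $nS'$ by a positive multiple of $n$. Finitely many such shells cover the range of $Q$, so
$$N\le e^{nS'}\quad\text{whp}.\tag{18}$$

### 5.3 Lower-bounding $N$

Let $\mathcal A$ be digital and $S>0$. Put $W=H/\sqrt n$. We first count approximate solutions.

Three ideas come from earlier work. Conditioning on an approximate message passing iteration is due to Bolthausen [5], and was applied to perceptrons in [6, 9]. Replacing the second moment by the free energy of a planted model follows [8]. Bounding that free energy at each fixed overlap with the planted vector follows [10].

**Lemma 9.** *For every $\varepsilon>0$, whp at least $e^{n(S-\varepsilon)}$ vectors $x\in\mathcal A^n$ satisfy $|(\kappa\mathbf 1-Wx)_+|\le\varepsilon\sqrt n$.*

*Proof.* **Step 1: the iteration.** Let $\mu(\theta)$ be the mean of $\nu_{\theta,\lambda}$, and let $\gamma(\omega)=\mathcal E((\kappa-\omega)/\sqrt\chi)/\sqrt\chi$. Both functions are Lipschitz. Starting from $\bar x^0=\sqrt q\,\mathbf 1$ and $\gamma^{-1}=0$, iterate
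$$\omega^t=W\bar x^t-\chi\gamma^{t-1},\quad\gamma^t=\gamma(\omega^t),\quad\theta^{t+1}=W^T\gamma^t+\lambda\bar x^t,\quad\bar x^{t+1}=\mu(\theta^{t+1}).$$

By (4), the coefficients $\chi=E\mu'$ and $\lambda=-\alpha E\gamma'$ are those required by the state evolution theorem [3, 4]. That theorem gives the following limits for empirical laws, in probability and in the quadratic Wasserstein metric. The law of $\theta^t$ tends to $N(0,p)$. The law of $(\omega^{t-1},\omega^t)$ tends to a centered Gaussian with variances $q$ and some covariance $c_t$.

Moreover, $c_{t+1}$ is obtained from $c_t$ by composing the Gaussian covariance maps of $\sqrt\alpha\,\gamma$ and $\mu$. This composition fixes $q$. Its Lipschitz constant is at most
$$\alpha E\gamma'^2\cdot E\mu'^2=M(\lambda)D_2(\lambda)/\chi,$$
which is below 1 by Theorem 1. Hence $c_t\to q$. Fix $t$ so that whp $\chi|\gamma^t-\gamma^{t-1}|\le\varepsilon\sqrt n/2$.

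Condition on the iteration up to $\omega^t$. Let $P$ project onto the span of $\bar x^0,\dots,\bar x^t$, and let $\Pi$ project onto the span of $\gamma^0,\dots,\gamma^{t-1}$. Gaussian conditioning [3] gives
$$W=W_0+\Pi^\perp GP^\perp/\sqrt n.$$
Here $G$ is a fresh standard Gaussian matrix. The matrix $W_0$ is determined by the conditioning, has bounded rank, and whp has bounded norm. Passing to subsequences, we may treat the conditioned data as deterministic and satisfying all the statements above.

**Step 2: the planted model.** Let $\nu=\bigotimes_i\nu_{\theta_i^t,\lambda}$, whose mean is $\bar x^t$. Put $z_x=x-\bar x^t$ and $v_x=z_x/|z_x|$. By Chebyshev's inequality, there is a set of $\nu$-measure $1-o(1)$ on which, uniformly,
$$|z_x|^2=n\chi+o(n),\quad\log\nu(x)=-n\mathcal H(\lambda)+o(n),\quad|W_0z_x|+|Pz_x|=o(\sqrt n).\tag{19}$$
Let $\hat\nu$ be $\nu$ conditioned on this set.

Put $a_j=(\kappa-\omega_j^t)/\sqrt\chi$. Let $\zeta_j$ be a standard normal conditioned to exceed $a_j$, minus its mean $\mathcal E(a_j)$. Its density is $e^{f_j}\varphi$, where $f_j$ is the wall
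$$f_j(z)=k(a_j)/2-\mathcal E(a_j)z,\qquad z\ge a_j-\mathcal E(a_j).$$

The planted law $P^*$ is defined as follows. Draw $x^*\sim\hat\nu$, the $\zeta_j$, and a standard Gaussian matrix $G'$, all independently. Write $v_*=v_{x^*}$ and $z_*=z_{x^*}$, and set
$$G=\zeta v_*^T+G'(I-v_*v_*^T).$$
Relative to the standard Gaussian law, $G$ then has density
$$\mathcal L=\sum_x\hat\nu(x)\exp\sum_jf_j((Gv_x)_j).$$
Given $G$, the law of $x^*$ is proportional to the summands of $\mathcal L$.

The $\zeta_j$ are independent and centered, with variances below 1. So $|\Pi\zeta|=o(\sqrt n)$ whp, and (19) gives
$$Wx^*=\omega^t+\chi\gamma^{t-1}+\sqrt\chi\,\zeta+o(\sqrt n).$$
By construction, $\omega^t+\chi\gamma^t+\sqrt\chi\,\zeta\ge\kappa\mathbf 1$. Call $x$ *good* if it lies in the support of $\hat\nu$ and
$$|(\kappa\mathbf 1-Wx)_+|\le\varepsilon\sqrt n,\qquad\sum_jf_j((Gv_x)_j)\le n(\chi K(\lambda)/2+\varepsilon).$$
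Then $x^*$ is good whp under $P^*$.

**Step 3: fixed overlap.** Fix $\rho\in[0,1]$. We claim that for small $\eta$, the slice $|v_x\cdot v_*-\rho|<\eta$ contributes at most $e^{\varepsilon n/2}$ to $\mathcal L$, whp under $P^*$.

*The case $\rho=1$.* Vectors in the slice differ from $x^*$ in $O(\eta n)$ coordinates, so there are $e^{o_\eta(1)n}$ of them. Also $|Gv_x-\zeta|=O(\sqrt{\eta n})$. By (19) and the form of $f_j$, each vector contributes at most $e^{-nS+O(\sqrt\eta)n}$. This proves the claim.

*The case $\rho<1$.* Put $\tau=\chi(1-\rho)$, and let $u,s,K$ be the corresponding quantities of Section 4.3. Let $v_x^\perp$ be the normalized projection of $v_x$ orthogonal to $v_*$. Whp, uniformly on the slice,
$$Gv_x=\rho\zeta+\sqrt{1-\rho^2}\,G'v_x^\perp+O(\eta\sqrt n).$$
Condition on $x^*$ and $\zeta$. We apply Lemma 8 to the vectors $v_x^\perp$ with weights $\hat\nu(x)$, taking
$$F_j(z)=f_j\big(\rho\zeta_j+\sqrt{1-\rho^2}\,z\big),\qquad r=\frac\rho{1+\rho},\qquad p_j=-2U_{F_j}'(r).$$

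To keep the parameters in a compact set, we first set aside the rows with $|a_j|+|\zeta_j|>B$. Since $\sup f_j=O(1+a_j^2)$, these rows add at most $o_B(1)n$ to the exponent. Averages over the other rows converge to truncated expectations, which tend to the full expectations as $B\to\infty$. We choose $B$ first and $\eta$ second. It is therefore enough to compute the full expectations.

*The pattern terms.* Dropping the index $j$, put
$$\Lambda(y)=\log Ee^{f(y+\sqrt{1-\rho}Z)}=-\mathcal E(a)y-\frac{\rho\,\mathcal E(a)^2}2+\log\bar\Phi\Big(\frac{a-y-\rho\,\mathcal E(a)}{\sqrt{1-\rho}}\Big)-\log\bar\Phi(a).$$
With $X=\rho\zeta+\sqrt{\rho(1-\rho)}Z$, we have $U_F(r)=E_Z\Lambda(X)$ and $-2U_F'(r)=(1-\rho^2)E_Z\Lambda'(X)^2$.

The variable $X$ is the value at time $\rho$ of a Brownian bridge from 0 to $\zeta$. So, given $\omega$, the variable $\omega+\sqrt\chi(X+\rho\,\mathcal E(a))$ has the law of $Y_\tau$. Under this identification, $\Lambda'(X)=\sqrt\chi(\gamma_\tau-\gamma_\chi)$.

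By (6), $\alpha E(\gamma_\tau-\gamma_\chi)^2=s$ and $-2\alpha E\log\bar\Phi(a_\tau)=\tau(K+p+s)$. Hence $\alpha E\Lambda(X)=(\chi K(\lambda)-\tau K-\tau s)/2$. Using (17), we obtain
$$\frac1n\sum_jp_j\to(1-\rho^2)\chi s,\qquad\frac1n\sum_j\Psi(F_j,p_j)\to\frac{\chi K(\lambda)-\tau K}2-\tau s.\tag{20}$$

*The field term.* On the slice,
$$\sqrt{n(1-\rho^2)\chi}\;v_x^\perp=z_x-\rho z_*+O(\eta\sqrt n),\qquad z_x\cdot z_*-\tfrac12|z_x|^2=n\chi(\rho-\tfrac12)+O(\eta n).$$
Since $h\cdot z_*$ is centered, the field term is at most
$$E_h\log\sum_{x\in\mathcal A^n}\nu(x)e^{\sqrt s\,h\cdot z_x+s\,z_x\cdot z_*-s|z_x|^2/2}-ns\chi(\rho-\tfrac12)+O(\eta n).$$

The sum factorizes over coordinates. Each factor normalizes a posterior of the one-weight process of Section 4.3. Evaluating that posterior at $x_i^*$ shows that the average expected logarithm of a factor tends to $s\chi/2-\mathcal H(\lambda)+\mathcal H(u)$. By the law of large numbers, the field term is whp at most
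$$n\big(\tau s+\mathcal H(u)-\mathcal H(\lambda)+O(\eta)\big).\tag{21}$$

Together, (20) and (21) give the exponent $\mathcal P(u)-\mathcal P(\lambda)$, up to arbitrarily small errors. By Theorem 1 this exponent is nonpositive, which proves the claim.

**Step 4: return to the Gaussian law.** Cover $[0,1]$ by finitely many of these slices. Then for some $\delta\in(0,1)$, the part $\mathcal L_\delta$ of $\mathcal L$ with $v_x\cdot v_*\ge-\delta$ is at most $e^{\varepsilon n}$ whp.

Given $G$, let $x$ be a posterior sample independent of $x^*$. The two are identically distributed, so $E^*[v_x\cdot v_*]\ge0$. It follows that
$$E^*[\mathcal L_\delta/\mathcal L]=P^*(v_x\cdot v_*\ge-\delta)\ge\delta/2.$$
Hence $\mathcal L\le4\mathcal L_\delta/\delta$ with probability at least $\delta/4$, and $P^*(\mathcal L\le e^{2\varepsilon n})\ge\delta/5$ for large $n$.

Also $P^*(\mathcal L<e^{-\varepsilon n})\le e^{-\varepsilon n}$, and whp the good vectors carry at least half of $\mathcal L$. Each good vector contributes at most $e^{-n(S-\varepsilon)+o(n)}$. So, with $P^*$-probability at least $\delta/6$, we have $\mathcal L\le e^{2\varepsilon n}$ and there are at least $e^{n(S-3\varepsilon)}$ good vectors.

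Change measure and remove the conditioning. With probability at least $e^{-4\varepsilon n}$, the original matrix has $e^{n(S-3\varepsilon)}$ vectors satisfying $|(\kappa\mathbf 1-Wx)_+|\le\varepsilon\sqrt n$.

By Gaussian concentration, whp $H$ is within Frobenius distance $3\sqrt{\varepsilon n}$ of such a matrix. Moving $H$ by this much moves each $Wx$ by at most $3\sqrt{\varepsilon Q_+n}$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

### 5.4 Removing the remaining errors

We repair the violated constraints with a small set of reserved columns. The repair is a linear program followed by discrepancy rounding, a combination used for the $\pm1$ perceptron in [17].

**Lemma 10.** *There are $c>0$ and a function $\eta(\delta)$, tending to 0 with $\delta$, with the following property. For small $\delta>0$, let $H'$ be an $m\times n'$ standard Gaussian matrix, where $n'=\lfloor\delta n\rfloor$. Then whp, for every $y$ with $|y|\le c\delta\sqrt n$, some $x'\in\mathcal A^{n'}$ satisfies*
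$$H'x'/\sqrt n\ge y-\eta(\delta)\mathbf 1.$$

*Proof.* By symmetry we may assume that the convex hull of $\mathcal A$ contains $[0,\frac12]$. Let $w$ range over the vectors in $\{0,\frac12\}^{n'}$ with $\lfloor n'/2\rfloor$ nonzero entries. Gordon's min–max inequality [11], used as in [24], gives
$$E\min_{\xi\ge0,\,|\xi|=1}\max_w\Big[\frac{\xi\cdot H'w}{\sqrt n}+\delta^{1/4}\xi\cdot\mathbf 1\Big]\ge E\max_w\frac{h\cdot w}{\sqrt n}-E\big|(\sqrt\delta\,g-\delta^{1/4}\mathbf 1)_+\big|,$$
where $g$ and $h$ are standard Gaussian vectors.

The first term on the right is at least $3c\delta\sqrt n$, for an absolute constant $c>0$. The second is $O(e^{-1/(4\sqrt\delta)}\sqrt m)$. The min–max is 1-Lipschitz in $H'$, so whp it exceeds $c\delta\sqrt n$. By separation of convex sets, every admissible $y$ then has a fractional solution $w\in[0,\frac12]^{n'}$ of
$$H'w/\sqrt n\ge y-\delta^{1/4}\mathbf 1.$$

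We round $w$ using the partial coloring lemma [18] in the following form. Given $d_1,\dots,d_m\in\mathbb R^l$ with $l\le m$, and $z\in[-1,1]^l$, there is $z'\in[-1,1]^l$ with at least $l/2$ coordinates equal to $\pm1$ and
$$|d_j\cdot(z'-z)|\le4\sqrt{\log(16m/l)}\,|d_j|\quad\text{for all }j.$$

A chi-square tail bound and a union bound show that whp, for all $l$, any $l$ entries of any row of $H'$ have norm $O(\sqrt{l\log(en/l)})$.

Each $w_i$ lies between two consecutive points of $\mathcal A$. Apply the partial coloring lemma repeatedly to the coordinates that are not yet rounded. A round with $l$ such coordinates changes each entry of $H'w/\sqrt n$ by $O(\sqrt{l/n}\,\log(en/l))$. Since $l$ at least halves in each round, the total change is $O(\sqrt\delta\log(1/\delta))$. $\square$

We can now state the main result.

**Theorem 2.** *Let $\mathcal A$ be a finite, equally spaced set of at least two reals with $\min\mathcal A\le0\le\max\mathcal A$. Let $\kappa\ge0$, and let $H$ be an $m\times n$ standard Gaussian matrix with $m/n\to\alpha>0$. Let $S$ be given by (2), and let $\alpha_c(\kappa)$ be its unique zero in $\alpha$.*

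1. *If $\alpha<\alpha_c(\kappa)$, then (1) is feasible whp, and $\frac1n\log N\to S(\alpha,\kappa)>0$ in probability.*
2. *If $\alpha>\alpha_c(\kappa)$, then (1) is infeasible whp.*

*Proof.* Part 2 and the upper bound in part 1 follow from Lemma 2 and (18).

For the lower bound, write $H=[H_1\ H']$, where $H'$ has $\lfloor\delta n\rfloor$ columns. Apply Lemma 9 to $H_1$, with density and margin
$$\alpha_1=\frac\alpha{1-\delta},\qquad\kappa_1=\frac{\kappa+\eta(\delta)}{\sqrt{1-\delta}}.$$
By Lemma 2, $S(\alpha_1,\kappa_1)\to S(\alpha,\kappa)>0$ as $\delta\to0$. So whp there are $e^{n(S-o_\delta(1))}$ vectors $x$ for which
$$y=\big((\kappa+\eta(\delta))\mathbf 1-H_1x/\sqrt n\big)_+$$
has norm at most $c\delta\sqrt n$. Lemma 10 extends each of them to a vector that satisfies all the inequalities in (1). These extensions are distinct, and at most one is zero. Letting $\delta\to0$ completes the proof. $\square$

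Informally, a digital perceptron stores random patterns exactly as long as its replica symmetric entropy is positive.

In the notation of Section 4.2, the replica symmetric capacity bounds proved in [24] equal $\sup_Qw(Q)^2/\Gamma(Q)$. At $\alpha_c$ some $S_Q$ is zero. By (5), the true capacity is therefore strictly below those bounds at every $\kappa\ge0$.

For the 0/1 perceptron at zero margin, the bound 0.809 is replaced by the exact zero-entropy value. The decimal 0.59 is the numerical evaluation reported in [14], and we have not certified its digits.

## 6 Conclusion

We determined the capacity and the entropy of the 0/1 perceptron and of all digital perceptrons, at every nonnegative margin. Both agree with the prediction of Gutfreund and Stein. The depth of the alphabet plays no role in the proof, because the constants in Lemmas 3–6 do not depend on it.

The upper bound (18) holds for every finite set of weights, but the lower bound uses equal spacing. For the sets $\{\pm1,\dots,\pm L\}$ with $L\ge2$, which omit zero and also appear in [14, 24], we obtain only the upper bound. Negative margins and non-Gaussian patterns are not treated here.
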